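\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Null}{\mathcal N(A)}
\newcommand{\Range}{\mathcal R(A^T)}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\medskip\noindent\emph{Proof.}\ }
\newcommand{\done}{\hfill$\Box$\medskip}
\begin{document}

\title{\textbf{A Duality-Free Proof of the Uniqueness Criterion for
Least $\ell_1$-Norm Nonnegative Solutions of Linear Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} Zhao proved that a nonnegative solution of
$Ax=b$ is the unique one of least $\ell_1$-norm exactly when the columns
of $A$ on its support are independent and the range space property (RSP)
holds at it. His proof rests on the strict complementarity theorem of
linear programming, and later proofs use strong duality or subdifferential
calculus. We give a short proof from first principles. The vector required
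by the RSP is, up to a positive factor, the gradient of a sum of
exponentials at its minimizer over the null space of $A$. No duality
theorem, separation theorem or theorem of the alternative is used. The
characterizations of $\ell_0$--$\ell_1$ equivalence and of uniform recovery
then follow in a few lines each.

\medskip
\noindent\textbf{Key words}\ Sparsest nonnegative solution,
$\ell_1$-minimization, Range space property, Dual certificate, Uniform
recovery

\section{Introduction}

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and let $\|x\|_0$
count the nonzero entries of $x$. The sparsest nonnegative solutions of
$Ax=b$ are the minimizers of the $\ell_0$-problem
\begin{equation}\label{l0}
\min\{\|x\|_0:\ Ax=b,\ x\ge 0\}.
\end{equation}
The usual way to look for them is to solve the $\ell_1$-problem
\begin{equation}\label{l1}
\min\{\|x\|_1:\ Ax=b,\ x\ge 0\}.
\end{equation}
Three questions arise.
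\begin{itemize}
\item[(a)] When is a given vector the only minimizer of (\ref{l1})?
\item[(b)] When does (\ref{l1}) single out a minimizer of (\ref{l0})?
\item[(c)] For which $A$ does (\ref{l1}) recover every $K$-sparse
nonnegative vector?
\end{itemize}
Question (c) was answered by Donoho and Tanner [1] in terms of neighborly
polytopes, and by Khajehnejad et al.\ [2] in terms of the null space.
Zhao [3] answered all three through the range space property. His main
theorem [3, Theorems 2.6 and 2.7] is the answer to (a), from which he
derives the other two.

The difficult part of that theorem is to pass from uniqueness to a vector
in the range of $A^T$ that satisfies certain \emph{strict} inequalities.
Zhao does this by applying the Goldman--Tucker strict complementarity
theorem [4] to an auxiliary linear program (LP) and its dual. For the
analogous result without sign constraints, Zhang, Yin and Cheng [5] apply
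LP duality twice and then perturb a dual solution; see also
[6, Sect.~4.4]. Gilbert [7] gave a shorter proof by polyhedral convex
analysis and extended the result to polyhedral gauges. The simplest earlier
proof known to us that covers (\ref{l1}) is that of Mousavi and Shen
[8, Lemma 3.1 and Theorem 3.1]. They reduce uniqueness to the triviality of
a cone, set up an LP over that cone, and invoke strong duality. In each of
these proofs the required vector is supplied by a quoted theorem of linear
programming or convex analysis.

The purpose of this paper is to construct the vector directly. We minimize
one smooth function over the null space of $A$ and take its gradient. The
inequalities are then strict because the exponential function is positive.
The proof uses only three facts:
\begin{itemize}
\item a continuous function attains its minimum on a nonempty compact set;
\item at a minimizer of a smooth function over a subspace, the gradient is
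orthogonal to that subspace;
\item the range of $A^T$ is the orthogonal complement of the null space
of $A$.
\end{itemize}

The ingredients have a history. Our first step is the standard null space
reformulation of uniqueness, as in [2, 8], and our proof of sufficiency is
the usual certificate argument of Fuchs [9]. Obtaining positive multipliers
by minimizing exponentials is also a known device. Rogers [10] used it to
construct martingale measures, and Borwein and Lewis [11, Sect.~2.2] use it
to prove Gordan's theorem. Nesterov [12, Theorem 1] recently proved a conic
theorem of the alternative in a similar way, with a self-concordant barrier
on a shifted cone. What is contributed here is the use of the exponential
device to prove the uniqueness criterion outright, with no auxiliary LP,
dual problem or barrier domain. We have not seen the criterion proved in
this way.

Section 2 contains the complete proof of the main theorem. Sections 3 and 4
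deduce Zhao's answers to (b) and (c), and Sect.~5 concludes.

\section{Uniqueness of the least $\ell_1$-norm nonnegative solution}

Write $e$ for the all-ones vector, so that $\|z\|_1=e^Tz$ when $z\ge0$.
The null space of $A$ is $\Null$, and the range of $A^T$ is
$\Range=\Null^\perp$. For an index set $S$, the matrix $A_S$ and the vector
$z_S$ keep only the columns and entries indexed by $S$. A matrix with no
columns is regarded as having full column rank. Nothing is assumed about
the size or rank of $A$.

Fix a solution $x\ge0$ of $Ax=b$, and put
\[
J=\{i:\ x_i>0\},\qquad M=\begin{pmatrix}A_J\\ e_J^T\end{pmatrix}.
\]
As in [3], the \emph{range space property} (RSP) holds at $x$ if some
vector $\eta$ satisfies
\begin{equation}\label{rsp}
\eta\in\Range,\qquad \eta_i=1\ \ (i\in J),\qquad \eta_i<1\ \ (i\notin J).
\end{equation}
For $v\in\mathbb R^n$, let $g(v)$ be the largest of the numbers $e^Tv$ and
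$-v_i$, $i\notin J$.

\head{Lemma 2.1} \emph{If $x$ is the unique minimizer of (\ref{l1}), then
$g(v)>0$ for every nonzero $v\in\Null$, and $A_J$ has full column rank.}

\pf Suppose that $v\in\Null$ and $g(v)\le0$. Then $v_i\ge0$ off $J$ and
$e^Tv\le0$. For small $t>0$, the vector $x+tv$ is therefore a nonnegative
solution with $\|x+tv\|_1\le\|x\|_1$, and uniqueness gives $v=0$. If
$v\in\Null$ vanishes off $J$, then $g(v)\le0$ or $g(-v)\le0$, so again
$v=0$. This is the rank assertion. \done

The next lemma is the step for which earlier proofs use duality.

\head{Lemma 2.2} \emph{If $x$ is the unique minimizer of (\ref{l1}), then
the RSP holds at $x$.}

\pf Consider the function
\begin{equation}\label{F}
F(v)=\exp(e^Tv)+\sum_{i\notin J}\exp(-v_i).
\end{equation}
The function $g$ is continuous and positively homogeneous, and by Lemma 2.1
it is positive on the unit sphere of $\Null$. By compactness there is
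$\delta>0$ with $g(v)\ge\delta\|v\|_2$ on $\Null$. Since $\exp(g(v))$ is
one of the terms of $F(v)$,
\[
F(v)\ge\exp(\delta\|v\|_2)\qquad\text{for all }v\in\Null.
\]
Hence $\{v\in\Null: F(v)\le F(0)\}$ is compact, and $F$ attains its minimum
over $\Null$ at some point $u$. There $\nabla F(u)\in\Null^\perp=\Range$.
The vector $\eta=\nabla F(u)/\exp(e^Tu)$ thus lies in $\Range$, and its
entries are
\[
\eta_i=1\ \ (i\in J),\qquad
\eta_i=1-\exp(-u_i-e^Tu)<1\ \ (i\notin J).
\]
This is (\ref{rsp}). \done

The converse comes from one identity.

\head{Lemma 2.3} \emph{If the RSP holds at $x$ and $M$ has full column
rank, then $x$ is the unique minimizer of (\ref{l1}).}

\pf Let $\eta$ satisfy (\ref{rsp}), and let $z\ge0$ solve $Az=b$. Since
$z-x\in\Null$, we have $\eta^Tz=\eta^Tx=e^Tx$. Therefore
\[
\|z\|_1-\|x\|_1=(e-\eta)^Tz=\sum_{i\notin J}(1-\eta_i)z_i\ge0 .
\]
If equality holds, then $z$ vanishes off $J$ and $e^Tz=e^Tx$. So
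$M(z_J-x_J)=0$, and $z=x$. \done

We can now state Theorems 2.6 and 2.7 of [3] together.

\head{Theorem 2.4} \emph{For a nonnegative solution $x$ of $Ax=b$, the
following statements are equivalent.}
\begin{itemize}
\item[(i)] \emph{$x$ is the unique least $\ell_1$-norm nonnegative solution
of $Ax=b$.}
\item[(ii)] \emph{The RSP holds at $x$, and $A_J$ has full column rank.}
\item[(iii)] \emph{The RSP holds at $x$, and $M$ has full column rank.}
\end{itemize}

\pf Lemmas 2.1 and 2.2 give (i)$\Rightarrow$(ii). Adding a row preserves
full column rank, which gives (ii)$\Rightarrow$(iii). Lemma 2.3 is
(iii)$\Rightarrow$(i). \done

The argument covers the degenerate cases as written. The set $J$ may be
empty, the sum in (\ref{F}) may be empty, and if $\Null=\{0\}$ then any
$\delta>0$ serves and $u=0$. The following example and remarks are not
needed for the proof.

\head{Example 2.5} Take the data of [3, Example 2.8]:
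\[
A=\begin{pmatrix}1&0&-1&-1\\0&-1&-1&6\\0&0&-1&1\end{pmatrix},\qquad
x=(\tfrac12,\tfrac12,0,0)^T,\qquad b=Ax.
\]
The null space consists of the vectors $t(2,5,1,1)^T$, on which
$F=\exp(9t)+2\exp(-t)$. The minimum occurs where $\exp(-10t)=9/2$. The
formula in Lemma 2.2 gives
$\eta=(1,1,-\frac72,-\frac72)^T=A^T(1,-1,\frac72)^T$, which satisfies
(\ref{rsp}).

\head{Remark 2.6} The proofs use only that the objective is linear on the
feasible set. Replace $e$ by any $c\in\mathbb R^n$. They then show that $x$
is the unique minimizer of $c^Tz$ over $\{z\ge0: Az=b\}$ if and only if
$A_J$ has full column rank and some $\eta\in\Range$ has $\eta_i=c_i$ on $J$
and $\eta_i<c_i$ off $J$. The case $c>0$ is the weighted criterion of
[3, Remark 3.6].

\head{Remark 2.7} Quoting a theorem of the alternative in place of
Lemma 2.2 would only move the work elsewhere, because the lemma already
contains Stiemke's theorem [13]: \emph{a subspace $L\subseteq\mathbb R^n$
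with no nonzero nonnegative vector is orthogonal to a strictly positive
vector.} To see this, let $Tv=(-e^Tv,v_2,\dots,v_n)^T$, so that $T^2=I$.
Choose $A$ with $\Null=TL$, and put $x=(1,0,\dots,0)^T$ and $b=Ax$. If
$z\ge0$, $Az=b$ and $e^Tz\le1$, then $T(z-x)$ is a nonnegative vector of
$L$, so $z=x$. Lemma 2.2 now yields $\eta$, and
$-T^T\eta=(1,1-\eta_2,\dots,1-\eta_n)^T$ is strictly positive and
orthogonal to $L$.

\section{RSP-based equivalence of $\ell_0$- and $\ell_1$-minimization}

In the terminology of [3], problems (\ref{l0}) and (\ref{l1}) are
\emph{equivalent} if some minimizer of (\ref{l0}) is the unique minimizer
of (\ref{l1}). They are \emph{strongly equivalent} if, in addition,
(\ref{l0}) has no other minimizer. At a sparsest solution the rank
condition is automatic, by the classical argument for basic feasible
solutions.

\head{Lemma 3.1} \emph{If $x$ minimizes (\ref{l0}) and has support $J$,
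then $A_J$ has full column rank.}

\pf Otherwise some nonzero $v\in\Null$ vanishes off $J$. Changing its sign
if necessary, we may assume that $v$ has a negative entry. For the largest
$t$ with $x+tv\ge0$, the solution $x+tv$ has smaller support than $x$, a
contradiction. \done

\head{Theorem 3.2} ([3, Theorem 3.2]) \emph{A minimizer $x$ of (\ref{l0})
is the unique minimizer of (\ref{l1}) if and only if the RSP holds at $x$.
Hence the two problems are equivalent exactly when the RSP holds at some
minimizer of (\ref{l0}).}

\pf By Lemma 3.1, statement (ii) of Theorem 2.4 reduces to the RSP. \done

\section{Application to uniform recovery}

A vector $x\ge0$ is \emph{recovered} if it is the unique minimizer of
(\ref{l1}) with $b=Ax$. Following [3], $A^T$ has the \emph{RSP of order
$K$} if (\ref{rsp}) has a solution $\eta$ for every index set $J$ with
$|J|\le K$. The elimination argument of [3, Lemma 4.2] can be replaced by
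one subtraction.

\head{Lemma 4.1} \emph{If $A^T$ has the RSP of order $K$ and $|J|\le K$,
then $A_J$ has full column rank.}

\pf Let $v\in\Null$ vanish off $J$, and let $j\in J$. Take solutions $\eta$
and $\eta'$ of (\ref{rsp}) for the sets $J$ and $J\setminus\{j\}$. Then
$0=(\eta-\eta')^Tv=(1-\eta'_j)v_j$. Since $\eta'_j<1$, we get $v_j=0$.
\done

\head{Theorem 4.2} ([3, Theorem 4.3 and Corollary 4.4]) \emph{Every
$x\ge0$ with $\|x\|_0\le K$ is recovered if and only if $A^T$ has the RSP
of order $K$. In that case (\ref{l0}) and (\ref{l1}) are strongly
equivalent whenever $b=Ax$ for such an $x$.}

\pf Every set of at most $K$ indices is the support of such an $x$, so
necessity follows from Lemma 2.2. Sufficiency follows from Lemma 4.1 and
Theorem 2.4. Finally, suppose that $z\ge0$, $Az=Ax$ and
$\|z\|_0\le\|x\|_0\le K$. Then $z$ and $x$ are both the unique minimizer of
the same problem (\ref{l1}), so $z=x$. \done

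\section{Conclusions}

Uniqueness of the least $\ell_1$-norm nonnegative solution forces the
function (\ref{F}) to have a minimizer on the null space of $A$, and the
first-order condition at that minimizer is the range space property.
Zhao's uniqueness criterion, together with its consequences for equivalence
and uniform recovery, therefore needs only elementary calculus and linear
algebra.

\bigskip
\noindent\textbf{References}
\begin{enumerate}

\item Donoho, D.L., Tanner, J.: Sparse nonnegative solution of
underdetermined linear equations by linear programming. Proc. Natl. Acad.
Sci. \textbf{102}, 9446--9451 (2005)

\item Khajehnejad, M.A., Dimakis, A.G., Xu, W., Hassibi, B.: Sparse
recovery of nonnegative signals with minimal expansion. IEEE Trans. Signal
Process. \textbf{59}, 196--208 (2011)

\item Zhao, Y.B.: Equivalence and strong equivalence between sparsest and
least $\ell_1$-norm nonnegative solutions of linear systems and their
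application. arXiv:1312.4163 (2013)

\item Goldman, A.J., Tucker, A.W.: Theory of linear programming. In: Linear
Inequalities and Related Systems, Princeton University Press, 53--97 (1956)

\item Zhang, H., Yin, W., Cheng, L.: Necessary and sufficient conditions of
solution uniqueness in 1-norm minimization. J. Optim. Theory Appl.
\textbf{164}, 109--122 (2015); arXiv:1209.0652

\item Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive
Sensing. Birkh\"auser, New York (2013)

\item Gilbert, J.C.: On the solution uniqueness characterization in the L1
norm and polyhedral gauge recovery. J. Optim. Theory Appl. \textbf{172},
70--101 (2017)

\item Mousavi, S., Shen, J.: Solution uniqueness of convex piecewise affine
functions based optimization with applications to constrained $\ell_1$
minimization. ESAIM Control Optim. Calc. Var. \textbf{25}, Article 56
(2019); numbering as in arXiv:1711.05882

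\item Fuchs, J.J.: On sparse representations in arbitrary redundant bases.
IEEE Trans. Inform. Theory \textbf{50}, 1341--1344 (2004)

\item Rogers, L.C.G.: Equivalent martingale measures and no-arbitrage.
Stochastics Stochastics Rep. \textbf{51}, 41--49 (1994)

\item Borwein, J.M., Lewis, A.S.: Convex Analysis and Nonlinear
Optimization: Theory and Examples, 2nd edn. Springer, New York (2006)

\item Nesterov, Y.: Theorem of alternative for extended homogeneous linear
system and its application in conic optimization. arXiv:2603.21500 (2026)

\item Stiemke, E.: \"Uber positive L\"osungen homogener linearer
Gleichungen. Math. Ann. \textbf{76}, 340--342 (1915)

\end{enumerate}

\end{document}
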